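\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Covariance approach to the variance error bound in risk-aware Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Yu and Xu bounded the error in the asymptotic variance of a Markov reward process when the transition kernel is estimated. We give a short proof of their bound from a covariance identity and a contraction inequality. The proof needs only the first of their two conditions, and it lowers the failure probability from $38\delta_1$ to $\delta_1$. It also gives an error bound that can be computed from the data and does not involve the number of states.
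\end{abstract}

\section{Introduction}

In a Markov decision process (MDP) run under a fixed ergodic policy, the reward collected over a long horizon is approximately Gaussian. Its risk is then governed mainly by the mean reward and the asymptotic variance $\sigma^2$. When the transition kernel is unknown, both must be computed from an estimate of it.

\citet{yyx} develop this approach to policy evaluation. Their Theorem~2, which their introduction names as the main result, concerns a plug-in estimator $\hat\sigma^2$. Suppose that the estimated kernel is accurate with probability at least $1-\delta_1$. The theorem gives two conditions, (C1) and (C2), under which $|\hat\sigma^2-\sigma^2|\le\epsilon$ with probability at least $1-38\delta_1$. Its proof rests on five lemmas. It perturbs the fundamental kernel by means of a singular value decomposition, a Neumann series and Weyl's inequality. It then compares the squares of the two Poisson solutions term by term and joins the estimates by union bounds.

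In this work, we write both variances as covariances, up to one explicit square. A covariance is linear in the Poisson solution and ignores additive constants. Modulo constants the estimated kernel is a contraction, so subtracting the two Poisson equations bounds the difference of their solutions. No matrix inverse is perturbed, no bound on the size of the estimated solution is needed, and a single random event is used.

Two points in the printed statement need care. First, it asserts that some number $n_2$ of iterations satisfies (C1) and (C2) for every $\epsilon\ge0$. For a fixed sample size this is false. We prove the error bound for \emph{every} $n_2$ satisfying (C1), and we prove the existence assertion in corrected form. Second, a denominator in its hypotheses is tacitly taken to be positive. We make this explicit and show that the theorem fails otherwise. The separate theorem of \citet{yyx} on policy improvement is not treated here.

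\subsection{Distinction from related works}

Our tools are classical. Under the stationary distribution, the formula for $\sigma^2$ that is linear in the Poisson solution is standard; see \citet[Proposition~1.1]{apm} and the references there. The contraction goes back to \citet{dobrushin} and is familiar in dynamic programming \citep[Section~6.6]{puterman}. The resulting bound for stationary distributions is due to \citet{seneta}, and is also used by \citet{yyx}. Perturbation of the fundamental kernel and of the Poisson equation is studied in \citep{schweitzer,gm,fmp}. Subtracting two such equations is also a usual way to prove the simulation lemma of \citet{ks}. Our contribution is to extend the covariance formula to the non-stationary distribution used by the estimator, and to combine it with these facts. We prove every inequality that we use.

Other works on estimating $\sigma^2$ give different kinds of guarantee. \citet{tl} and \citet{gtv} derive limit laws for the maximum likelihood plug-in estimator. \citet{apm} bound the mean squared error of a stochastic approximation estimator. We know of no proof of the theorem considered here other than the original one.

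Section~2 fixes the notation. Section~3.1 gives the covariance identity, and Section~3.2 states and proves the main result, Theorem~\ref{thm}. Section~3.3 examines its hypotheses and sharpness, and Section~4 concludes. The appendix proves two side results on which Theorem~\ref{thm} does not depend.

\section{Problem formulation}

Fix a policy in an MDP whose state space $\mathcal X$ has $N$ elements. Let $P$ be the induced transition matrix and $r$ the reward function. Functions are column vectors and measures are row vectors, so $\mu v=\sum_y\mu(y)v(y)$. Products of functions are pointwise, and a scalar added to a function stands for a multiple of the constant function $\one$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. The ergodicity coefficient of a stochastic matrix $K$ is
\[
\tau_1(K)=\sup\{\|\mu K\|_1:\ \|\mu\|_1=1,\ \mu\one=0\}.
\]

We measure functions by half of their span,
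\[
[v]=\tfrac12(\max v-\min v)=\min_{a\in\mathbb R}\|v-a\|_\infty .
\]
This seminorm vanishes exactly on constants. For a signed measure $\mu$ with $\mu\one=0$ and a stochastic matrix $K$,
\begin{equation}\label{contraction}
|\mu v|\le\|\mu\|_1[v],\qquad [Kv]\le\tau_1(K)[v]\le[v].
\end{equation}
The first bound follows from $\mu v=\mu(v-a)$. For the second, apply the first to the difference of two rows of $K$, whose $\ell_1$ norm is at most $2\tau_1(K)\le2$.

For a probability vector $\mu$, let $\Cov_\mu(u,v)=\mu(uv)-(\mu u)(\mu v)$. Then
\begin{equation}\label{gruss}
\|v-\mu v\|_\infty\le2[v],\qquad|\Cov_\mu(u,v)|\le[u][v].
\end{equation}
The first bound holds because $\min v\le\mu v\le\max v$. The second, Gr\"uss's inequality, follows from Cauchy--Schwarz and $\Var_\mu(v)=\min_a\mu((v-a)^2)\le[v]^2$.

\section{Policy evaluation}

The five assumptions in this section are those of \citet{yyx}, with the same numbers.

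\begin{assumption}\label{a1}
The chain is geometrically ergodic. In particular, $P^n\to\one\xi$, where $\xi$ is its stationary distribution.
\end{assumption}

\begin{assumption}\label{a2}
We have $\|r\|_\infty\le1$, and the asymptotic variance $\sigma^2$ of the cumulative reward is positive. In particular, $N\ge2$.
\end{assumption}

\subsection{Known transition kernel}

The matrix $H=I-P-\one\xi$ is invertible. Indeed, if $Hv=0$, then applying $\xi$ gives $\xi v=0$, so $v=Pv=P^nv\to0$. As in \citet[Equations~5 and~6]{yyx}, whose sign convention for $H$ we keep, the Poisson solution and the asymptotic variance are
\begin{equation}\label{true}
h=H^{-1}(r-\xi r),\qquad\sigma^2=\xi\big(h^2-(Ph)^2\big).
\end{equation}
The next lemma turns such an expression into a covariance, even when the distribution is not stationary.

\begin{lemma}\label{lem}
Let $K$ be a stochastic matrix with a stationary distribution $\tilde\mu$, and let $\mu$ be any probability vector. If $(I-K-\one\mu)v=r-\mu r$, then $v-Kv-r$ is constant and
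\[
\mu\big(v^2-(Kv)^2\big)=\Cov_\mu(r,2v-r)+(\mu r-\tilde\mu r)^2 .
\]
\end{lemma}

\begin{proof}
Put $u=v-Kv$ and $b=\mu v$. The hypothesis reads $u=r-\mu r+b$. Hence $u-r$ is constant, and both $u$ and $2v-u$ have $\mu$-mean $b$. Therefore
\[
\mu\big(v^2-(Kv)^2\big)=\mu\big(u(2v-u)\big)=\Cov_\mu(r,2v-r)+b^2 .
\]
Finally, $\tilde\mu u=0$ gives $b=\mu r-\tilde\mu r$.
\end{proof}

\subsection{Estimated transition kernel}

Let $Q$ be a stochastic matrix estimated from $n_1$ samples, and put $t=\tau_1(Q)$. For an initial state $x$ and an integer $n_2\ge1$, the estimator of \citet[Equations~14--16]{yyx} is
\begin{equation}\label{estimated}
\nu=Q^{n_2}(x,\cdot),\qquad g=(I-Q-\one\nu)^{-1}(r-\nu r),\qquad\hat\sigma^2=\nu\big(g^2-(Qg)^2\big).
\end{equation}
In their notation, $Q$, $\nu$, $g$ and $\hat\sigma^2$ are $P^\pi_{n_1}$, $\xi^\pi_{n_2}$, $\hat r^\pi_{n_1,n_2}$ and $\sigma^2_{n_1,n_2}$, and $w$ below is $\widetilde\varpi$.

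\begin{assumption}\label{a3}
The event $E=\{\|Q-P\|_\infty\le\epsilon_1\}$ has probability at least $1-\delta_1$, where $\epsilon_1=\epsilon_1(n_1)$ and $\delta_1=\delta_1(n_1)$ are positive and tend to $0$ as $n_1\to\infty$.
\end{assumption}

\begin{assumption}\label{a4}
There are $\tau\in[0,1)$ and a function $M\ge0$ with the following property. Every stochastic matrix $K$ with $\|K-P\|_\infty\le\epsilon_1$ has a stationary distribution within $\ell_1$ distance $M(y)\tau^n$ of $K^n(y,\cdot)$, for all $y\in\mathcal X$ and $n\ge1$.
\end{assumption}

\begin{assumption}\label{a5}
The smallest singular value of $H$ satisfies $\sigma_{\min}(H)\ge c>w$, where
\[
w=\sqrt N(\epsilon_1+d),\qquad d=\frac{\epsilon_1}{1-t-\epsilon_1}+2M(x)\tau^{n_2},
\]
and the denominator $1-t-\epsilon_1$ is positive.
\end{assumption}

\citet{yyx} use this positivity when they bound $1/(1-\tau_1(P))$ by $1/(1-t-\epsilon_1)$ in the proof of their Lemma~4. Example~\ref{ex-sign} shows that it cannot be omitted.

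Let $\epsilon\ge0$ and $\lambda\in(0,1)$. Since $w-\sqrt N\epsilon_1=\sqrt N d$, their two conditions read
\begin{align}
\frac{N(N+1)^3\sqrt N\,d}{(c-w)^2}&\le\lambda\epsilon,\tag{C1}\\
\frac{N\alpha_2\beta}{c}+N\max_{x\in\mathcal X}\alpha_1\alpha_2&\le(1-\lambda)\epsilon,\tag{C2}
\end{align}
where the following quantities depend on $x$ through $d$ and $w$:
\[
\beta=\frac{(N+1)w}{c-w}+Nd,\quad
\alpha_1=\frac{\epsilon_1\sqrt N(N+1)}{c-w}+\frac{N^{3/2}\beta}{c},\quad
\alpha_2=\frac{N(N+1)(2c-w)}{c(c-w)}.
\]
Assumption~\ref{a5} and these conditions involve the sample through $t$. We need them only on $E$, and we allow $n_2$ to depend on the sample.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{a1}--\ref{a5} hold and that $n_2$ satisfies (C1). Then on $E$ the estimator is well defined and
\[
|\hat\sigma^2-\sigma^2|\le\frac{21\sqrt N\,d}{c}\le\lambda\epsilon .
\]
In particular, $\mathbb P(|\hat\sigma^2-\sigma^2|\le\epsilon)\ge1-\delta_1\ge1-38\delta_1$.
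\end{theorem}

\begin{proof}
We work on $E$, where $t<1$. If $(I-Q-\one\nu)v=0$, then $[v]=[Qv]\le t[v]$, so $v$ is constant. The matrix sends $\one$ to $-\one$, so $v=0$. Thus $g$ is well defined.

Let $\tilde\xi$ be the stationary distribution of $Q$, and put
\[
\kappa=\frac{\epsilon_1}{1-t},\qquad m=\|\nu-\tilde\xi\|_1 .
\]
Stationarity and the first assertion of Lemma~\ref{lem} give
\[
\tilde\xi-\xi=(\tilde\xi-\xi)Q+\xi(Q-P),\qquad g-h=Q(g-h)+(Q-P)h+\text{constant}.
\]
Take $\|\cdot\|_1$ in the first equation and $[\,\cdot\,]$ in the second. By the definition of $t$ and by \eqref{contraction}, $Q$ contracts the first term on each right side by the factor $t$. The second terms have size at most $\epsilon_1$ and $\epsilon_1[h]$, respectively. Hence
\begin{equation}\label{differences}
\|\tilde\xi-\xi\|_1\le\kappa,\qquad[g-h]\le\kappa[h].
\end{equation}

Let $f=2h-r$. It differs from $h+Ph$ by a constant, so $[f]\le2[h]$. The function $F=(r-\nu r)(f-\xi f)$ satisfies $\nu F=\Cov_\nu(r,f)$ and $\xi F=\Cov_\xi(r,f)$. Applying Lemma~\ref{lem} to \eqref{true} and \eqref{estimated}, we obtain
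\[
\hat\sigma^2-\sigma^2=2\Cov_\nu(r,g-h)+(\nu-\xi)F+(\nu r-\tilde\xi r)^2 .
\]
By \eqref{gruss} and \eqref{differences}, we have $\|F\|_\infty\le8[h]$ and $\|\nu-\xi\|_1\le\kappa+m$, and so
\begin{equation}\label{key}
|\hat\sigma^2-\sigma^2|\le2\kappa[h]+8(\kappa+m)[h]+m^2\le10(\kappa+m)[h]+m^2 .
\end{equation}

It remains to compare constants. Assumption~\ref{a4} gives $\kappa+2m\le d$, and $m\le2$ gives $m^2\le2m\le d$. Also $[h]\le\|h\|_2\le\|r-\xi r\|_2/c\le2\sqrt N/c$, and $c\le1$ because $H\one=-\one$. So the right side of \eqref{key} is at most $21\sqrt N d/c$. This is at most the left side of (C1), because $N(N+1)^3\ge54$ and $0<(c-w)^2\le c$.
\end{proof}

On the same event, $|\nu r-\xi r|\le\kappa+m\le d$. The mean-variance risk $-\xi r+\gamma\sigma^2$ with weight $\gamma\ge0$ is therefore estimated to within $d+\gamma\epsilon$. This recovers the bound in Corollary~2 of \citet{yyx}, with $\delta_1$ in place of $41\delta_1$.

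Inequality \eqref{key} also gives a bound free of $N$, $c$, $M$ and $\tau$.

\begin{corollary}\label{cor}
Under Assumptions \ref{a1}--\ref{a3}, the following holds on $E$. If $t+\epsilon_1<1$, then for all $n_2\ge1$,
\[
|\hat\sigma^2-\sigma^2|\le\frac{10}{1-t-\epsilon_1}\left(\frac{\epsilon_1}{1-t}+2t^{n_2}\right)+4t^{2n_2}.
\]
\end{corollary}

\subsection{Existence of $n_2$ and two examples}

Iterating $Q$ does not remove the sampling error, so the attainable accuracy depends on $n_1$. Let $w_\infty$, $L_1$ and $L_2$ be the values of $w$ and of the left sides of (C1) and (C2) when the term $2M(x)\tau^{n_2}$ is deleted from $d$. Call $n_2$ \emph{admissible} if Assumption~\ref{a5}, (C1) and (C2) all hold.

\begin{proposition}\label{prop}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, and fix $0<c\le\sigma_{\min}(H)$.
\begin{enumerate}
\item[(a)] Fix a sample with $t+\epsilon_1<1$ and $w_\infty<c$. If $L_1<\lambda\epsilon$ and $L_2<(1-\lambda)\epsilon$, then all large $n_2$ are admissible. Conversely, if some $n_2$ is admissible, then $\epsilon_1\le L_1\le\lambda\epsilon$ and $L_2\le(1-\lambda)\epsilon$.
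\item[(b)] Let $\epsilon>0$ and $\tau_1(P)<1$. For every sufficiently large $n_1$, all sufficiently large $n_2$ are admissible throughout $E$. The condition $\tau_1(P)<1$ is automatic if Assumption~\ref{a5} holds at some outcome in $E$.
\end{enumerate}
\end{proposition}

By (a), no $n_2$ is admissible when $\epsilon\le\epsilon_1$, so the existence assertion cannot hold as printed. Part (b) is its corrected form.

In the examples below, $\xi$ is uniform, $r$ is any nonconstant reward with $\|r\|_\infty\le1$, and $V=\Var_\xi(r)$. For $0<a\le1$, let $K_a=(1-a)I+a\one\xi$. Then $\tau_1(K_a)=1-a$ and $\|K_a-K_{a'}\|_\infty\le2|a-a'|$. If $P=K_a$ and $Q=K_{a'}$, Lemma~\ref{lem} shows that $h-r/a$ and $g-r/a'$ are constant, and that
\[
\sigma^2=(2/a-1)V,\qquad\lim_{n_2\to\infty}\hat\sigma^2=(2/a'-1)V .
\]

\begin{example}[Sharpness]
Take $a<a'$ with $\epsilon_1=2(a'-a)\le a'/2$. As $n_2\to\infty$, the error tends to $\epsilon_1V/(aa')\ge\epsilon_1V/(1-t)^2$. The bound of Corollary~\ref{cor} tends to at most $20\epsilon_1/(1-t)^2$. Since $V=1$ is possible for even $N$, the sampling term in that bound is optimal up to a constant factor in this range.
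\end{example}

\begin{example}[Negative denominator]\label{ex-sign}
Take $P=K_1$. Suppose that at the given sample size $Q=K_{2/3}$ surely, with $\epsilon_1=3/4$ and $\delta_1<1/38$. Every kernel within $\epsilon_1$ of $P$ has ergodicity coefficient at most $3/4$, so Assumption~\ref{a4} holds with $M=2$ and $\tau=3/4$. The matrix $H=I-2\one\xi$ is orthogonal, so we may take $c=1$.

Here $1-t-\epsilon_1=-1/12$, which gives $d\le-6$ and $w<-5<c$. Thus $\beta<0<\alpha_2$ and
\[
\alpha_1<\frac{\sqrt N(N+1)(\epsilon_1+Nw)}{1-w}<0 .
\]
Both (C1) and (C2) hold with $\epsilon=0$ for every $n_2$. Yet $\sigma^2=V$ and $\hat\sigma^2\to2V$.
\end{example}

\section{Conclusion}

The variance error bound of \citet{yyx} follows from a covariance identity and the contraction property of the estimated kernel. The argument is deterministic once the kernel estimate is accurate, so the variance estimate has the same confidence level as the kernel estimate. Condition (C2) is unnecessary, and the singular value bound serves only to control the true Poisson solution.

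\appendix
\section{Appendix}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
The derivation of \eqref{key} used only Assumptions \ref{a1} and \ref{a2}, the event $E$, the inequality $t<1$, and a stationary distribution $\tilde\xi$ of $Q$, which every finite chain has. From $h=Qh+(P-Q)h+r+\text{constant}$ and \eqref{contraction}, we get $[h]\le(t+\epsilon_1)[h]+1$. Thus $[h]\le1/(1-t-\epsilon_1)$. If $e_x$ is the point mass at $x$, then $m=\|(e_x-\tilde\xi)Q^{n_2}\|_1\le2t^{n_2}$. Substitute both bounds in \eqref{key}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
(a) As $n_2\to\infty$, we have $w\to w_\infty<c$ for each initial state. The left sides of (C1) and (C2) therefore tend to $L_1$ and $L_2$, which proves the first claim.

For the converse, consider the range $d\ge0$, $w<c$. There the left side of (C1) and the quantities $\beta,\alpha_1,\alpha_2$ are nonnegative and increasing in $d$. Bound the maximum in (C2) from below by its value at the given initial state. It follows that the two left sides are at least $L_1$ and $L_2$. Finally, $0<c-w_\infty\le1$ gives $L_1\ge\epsilon_1/(1-t-\epsilon_1)\ge\epsilon_1$.

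(b) On $E$ we have $\|\mu(Q-P)\|_1\le\epsilon_1\|\mu\|_1$ for every $\mu$, so $|t-\tau_1(P)|\le\epsilon_1$. Hence $t+\epsilon_1<1$ implies $\tau_1(P)<1$, which is the last claim.

The same inequality gives $1-t-\epsilon_1\ge1-\tau_1(P)-2\epsilon_1$ on $E$. For large $n_1$, this is positive and bounded away from zero. By taking first $n_1$ and then $n_2$ large, we can make $\epsilon_1$ and $d$ arbitrarily small, uniformly over $E$ and over initial states. As $(\epsilon_1,d)\to0$, the quantities $w,\beta,\alpha_1$ and the left side of (C1) tend to $0$, while $\alpha_2$ stays bounded. So $n_2$ is then admissible.
\end{proof}

\end{document}
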